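# Relaying with Finite Block Length in a Line Network: Decode-and-Forward Is Optimal within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message from a finite set crosses a cascade of independent noisy links. Each relay sends one block, computed in an arbitrary way from the one block it received. We show that every such scheme can be replaced by a decode-and-forward scheme with at most twice the error probability, regardless of the links, their number, the block length and the message distribution. For every $j$, we also bound the end-to-end information in excess of $\log j$ by a product over the links, whose factors depend only on the best one-link codes with $j+1$ codewords. We then consider identical Gaussian links with a power constraint on each block, their number being exponential in the block length. At rates strictly between the critical rate and capacity, we determine the largest message set up to a constant factor. Beyond the zero-rate exponent, the optimal mutual information converges to the logarithm of an explicit integer, except possibly at countably many transition points.

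## I. Introduction

With unlimited block length, a cascade of noisy links is easy to operate: every relay decodes and re-encodes the message. With a finite block length $N$, decoding errors accumulate over the $n$ hops. A relay might then do better by passing on a list, an erasure or an analog value, and the basic question is how much this can gain.

Niesen, Fragouli and Tuninetti [2] studied discrete memoryless links. They showed that the capacity of the cascade tends to the zero-error rate at length $N$ as $n\to\infty$. They also showed that $N$ of order $\log n$ is sufficient, and in many cases necessary, to maintain higher rates. Related scaling laws appear in [5]. For Gaussian links, Subramanian [3] and Subramanian, Vellambi and Land [1] bounded the decay of the end-to-end information, and Polyanskiy and Wu [4] sharpened these bounds using the Dobrushin coefficient. These Gaussian bounds take effect only when the line is too long to carry even one bit reliably.

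This paper compares arbitrary relaying directly with coding for one link. The comparison is non-asymptotic and has two parts:

1. Decode-and-forward attains the optimal error probability within a factor of two (Theorem 1). The links may all be different, and the message may have any distribution on a finite set.
2. Let $\epsilon_i(k)$ be the optimal error probability for $k$ codewords on link $i$. The end-to-end information exceeds $\log j$ by at most the message entropy times $\prod_i(1-\epsilon_i(j+1)/2)$, and the probability of correct decoding obeys a similar bound (Theorem 2). The bound of [1] has the shape of the case $j=1$.

Theorem 3 evaluates the consequences for Gaussian links. Throughout, as in [1] and [2], a relay keeps no memory between blocks.

Sections II and III fix the notation and the model. Section IV states and proves the results. Section V compares them with earlier bounds and examines their constants.

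## II. Notations and Definitions

Logarithms are natural, $a^+=\max(a,0)$, and $Q$ is the standard Gaussian tail function. We write $a\asymp b$ when $a/b$ lies between two positive constants. The message alphabet is $\mathscr M=\{1,\dots,M\}$.

**Definition 1.** A *link* is a Markov kernel $K(\cdot|x)$ between standard Borel spaces $\mathcal X$ and $\mathcal Y$, with a jointly measurable density $\kappa(y|x)$ relative to a $\sigma$-finite measure $\mu$. An input $x$ stands for a whole block. Any constraint imposed on each block is part of $\mathcal X$.

**Definition 2.** A *code* of size $k$ is a list $(c_1,\dots,c_k)$ of inputs, not necessarily distinct. A *decision rule* is an ordered partition $(\mathcal R_1,\dots,\mathcal R_k)$ of $\mathcal Y$ into measurable, possibly empty, sets. The error probability of codeword $w$ is $e(w)=1-K(\mathcal R_w|c_w)$. We set
$$\epsilon(k)=\inf \frac1k\sum_{w=1}^k e(w),$$
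where the infimum is over all codes and decision rules of size $k$.

**Remark 1.** We have $\epsilon(1)=0$. Deleting the worst codeword shows that $\epsilon(k)$ is nondecreasing in $k$.

**Definition 3.** The *Gaussian link* with block length $N$ and signal-to-noise ratio $S>0$ has $\mathcal X=\{x\in\mathbb R^N:\|x\|^2\le NS\}$ and adds $\mathcal N(0,I_N)$ noise. Following Shannon [10], for $0<\theta<\pi$ put
$$G=\tfrac12\Big(\sqrt S\cos\theta+\sqrt{4+S\cos^2\theta}\Big),\qquad \mathcal E(\theta)=\tfrac S2-\tfrac12\sqrt S\,G\cos\theta-\log(G\sin\theta).$$
For $R>0$, let $\theta=\sin^{-1}e^{-R}\in(0,\pi/2)$ and
$$E(R)=\mathcal E(\theta),\qquad \rho(R)=-E'(R)=\frac{\sqrt S\,G\sin^2\theta}{\cos\theta}-1 .$$

**Remark 2.** Both $G/\cos\theta$ and $\sin^2\theta$ increase on $(0,\pi/2)$. Hence $\rho$ is strictly decreasing in $R$, with $\rho(0^+)=\infty$. Both $E$ and $\rho$ vanish at $C_S=\frac12\log(1+S)$. The *critical rate* $R_c<C_S$ is defined by $\rho(R_c)=1$.

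## III. Network Model

Link $i$, with kernel $K_i$ and error function $\epsilon_i$, joins Node $i-1$ to Node $i$ for $1\le i\le n$. Node 0 holds a message $W\in\mathscr M$ with distribution $p$, and we write $Y_0=W$. Node $i<n$ transmits $X_i=\phi_i(Y_i)$. Given everything before it, $Y_i$ has law $K_i(\cdot|X_{i-1})$. Node $n$ outputs $\hat W=\phi_n(Y_n)\in\mathscr M$.

A *scheme* is any choice of measurable maps $\phi_0,\dots,\phi_n$. The maps may be random and mutually dependent, provided that they are independent of $W$ and of the link noises.

In a *decode-and-forward* (DF) scheme, each link has a code and a decision rule of size $M$. Each relay decides on a message and transmits the corresponding codeword of the next link. This is the class of schemes considered in [1]. If $e_i(w)$ are the codeword error probabilities on link $i$, the probability that *all* nodes decide correctly is
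$$P_{\rm all}=\sum_w p(w)\prod_{i=1}^n\big(1-e_i(w)\big).\tag{1}$$

For identical links, $M^*(n,\delta)$ is the supremum of the numbers of equiprobable messages that some scheme delivers with error probability at most $\delta$. For identical Gaussian links, $C(n,N)$ is the supremum of $\mathcal I(X_0;Y_n)$ over all laws of $X_0$ and all relay maps independent of $X_0$. Thus $C(n,N)/N$ is the capacity when the source and the sink may code across many blocks.

## IV. The Main Results and Analysis

We state all the results before proving them.

**Theorem 1.** *Consider any line network and any distribution $p$ on $\mathscr M$. Suppose that some scheme has $\Pr[\hat W\ne W]\le\delta$, where $0\le\delta\le1$.*

*(a) For every $\lambda\in[0,1]$, some DF scheme has*
$$P_{\rm all}\ge\lambda(1-\delta)-\lambda^2\delta .$$
*In particular, some DF scheme has $P_{\rm all}\ge\max\{1-2\delta,\ (1-\delta)^2/4\}$, and hence error probability at most $2\delta$.*

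*(b) For every $\eta\in(0,1)$, there are a DF scheme and a set $B\subseteq\mathscr M$ with $p(B)\le2\delta/\eta$ such that*
$$\sum_{i=1}^n\sum_{w\notin B}p(w)\,e_i(w)\le\frac{\delta}{1-\eta}.$$

With $\eta=\sqrt\delta$ and $\delta\to0$, part (b) shows that the factor two becomes $1+o(1)$ once a set of messages of vanishing probability is discarded.

**Theorem 2.** *For any line network, any scheme and any integer $1\le j\le M$, let*
$$\beta_j=\prod_{i=1}^n\Big(1-\tfrac12\,\epsilon_i(j+1)\Big).$$

*(a) For every distribution of $W$,*
$$\mathcal I(W;Y_n)\le\log j+\beta_j\,\big(H(W)-\log j\big).$$

*(b) If $W$ is uniform, then $M\Pr[\hat W=W]\le j+\beta_j(M-j)$.*

*(c) The channel from $W$ to $Y_n$ is a mixture of deterministic maps, in which the maps taking more than $j$ values have total weight at most $\beta_j(M-j)$.*

**Corollary 1.** *For identical links, let $J(t)=\sup\{k:\epsilon(k)<t\}$. For all $n$ and all $0<\delta<1$,*
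$$J\Big(\frac\delta n\Big)\le M^*(n,\delta)\le\frac{2}{1-\delta}\,J\Big(\frac2n\log\frac2{1-\delta}\Big).$$

**Theorem 3.** *Consider $n$ identical Gaussian links with $S$ fixed. Let $N\to\infty$ and write $\alpha=(\log n)/N$.*

*(a) Let $\alpha$ stay in a compact subset of $(0,E(R_c))$. Define $R\in(R_c,C_S)$ by $E(R)=\alpha$, and put $\rho=\rho(R)$. For every fixed $0<\delta<1$,*
$$\log M^*(n,\delta)=NR+\frac{1+\rho}{2\rho}\log N+O(1).$$
*Moreover, $C(n,N)=NR+O(\log N)$.*

*(b) Suppose that $\alpha\to\alpha_0\in(S/4,\infty)$ and that $4\alpha_0/(4\alpha_0-S)$ is not an integer. Then*
$$C(n,N)\to\log\Big\lfloor\frac{4\alpha_0}{4\alpha_0-S}\Big\rfloor .$$

We begin with Theorem 1. Some realization of the random maps has error probability at most $\delta$, so for this theorem we may assume that the scheme is deterministic. Write $\pi_i(w)=\Pr[W=w\mid Y_i]$, regarded as a function of $Y_i$. The first lemma extracts a codeword and a decision region from any linear test on these posteriors.

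**Lemma 1.** *Let $s:\mathscr M\to\mathbb R$. Put $g_i=\sum_w s(w)\pi_i(w)$, $a_i=\mathbb E[g_i^+]$ and $D_i=\{y:g_i(y)>0\}$. For each $i\ge1$ there is an input $x$ of link $i$ such that*
$$a_i\le a_{i-1}\,K_i(D_i|x).$$

*Proof.* Since $X_{i-1}$ is a function of $Y_{i-1}$,
$$a_i=\mathbb E\big[s(W)\mathbf 1\{Y_i\in D_i\}\big]=\mathbb E\big[g_{i-1}\,K_i(D_i|X_{i-1})\big]\le\mathbb E\big[g_{i-1}^+\,K_i(D_i|X_{i-1})\big].$$
If $a_{i-1}=0$, any $x$ works. Otherwise the right side is $a_{i-1}$ times a weighted average of $K_i(D_i|x)$, and some $x$ attains at least this average. ∎

*Proof of Theorem 1.* (a) Fix $A\subseteq\mathscr M$. For each $w\in A$, apply Lemma 1 to $s_w=\mathbf 1_{\{w\}}-\mathbf 1_{A\setminus\{w\}}$. Denote the resulting numbers, regions and inputs by $a_i(w)$, $D_{i,w}$ and $c_{i,w}$. Then $a_0(w)=p(w)$, and
$$D_{i,w}=\big\{\pi_i(w)>\pi_i(A\setminus\{w\})\big\}.$$

For fixed $i$ these regions are pairwise disjoint. Extend them to a decision rule, use the $c_{i,w}$ as codewords, and give the messages outside $A$ arbitrary codewords. By (1) and Lemma 1,
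$$P_{\rm all}\ge\sum_{w\in A}p(w)\prod_{i=1}^nK_i(D_{i,w}|c_{i,w})\ge\sum_{w\in A}a_n(w).$$
The event $\{\hat W=w\}$ is determined by $Y_n$, so $a_n(w)\ge\mathbb E[s_w(W)\mathbf 1\{\hat W=w\}]$. Therefore
$$\sum_{w\in A}a_n(w)\ge\Pr[W=\hat W\in A]-\Pr[W\ne\hat W,\ W\in A,\ \hat W\in A].\tag{2}$$

Now put each message in $A$ independently with probability $\lambda$. The right side of (2) has mean at least $\lambda(1-\delta)-\lambda^2\delta$, so some $A$ attains at least this value. The two special cases follow from $\lambda=1$ and $\lambda=(1-\delta)/2$.

(b) Take $A=\mathscr M$, so that $a_i(w)=\mathbb E(2\pi_i(w)-1)^+$. Lemma 1 and (2) give
$$p(w)=a_0(w)\ge\dots\ge a_n(w),\qquad\sum_w\big(p(w)-a_n(w)\big)\le2\delta.\tag{3}$$

Let $\psi_i(Y_i)$ be a maximum a posteriori estimate of $W$, with error probability $\delta_i$. Then $\delta_0=0$ and $\delta_n\le\delta$. Since $W$ and $Y_i$ are independent given $Y_{i-1}$,
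$$\delta_i-\delta_{i-1}=\mathbb E\Big[\max_v\pi_{i-1}(v)-\pi_{i-1}(\psi_i(Y_i))\Big].$$
The quantity in brackets is nonnegative. At most one $w$ has $\pi_{i-1}(w)>1/2$, and for that $w$ the quantity is at least $2\pi_{i-1}(w)-1$ whenever $\psi_i(Y_i)\neq w$. Hence
$$\delta_i-\delta_{i-1}\ge\sum_w\mathbb E\big[(2\pi_{i-1}(w)-1)^+\,K_i(\psi_i\ne w\,|X_{i-1})\big].$$

Use $\psi_i$ as the decision rule of link $i$. By averaging as in Lemma 1, the codewords can be chosen so that the term indexed by $w$ is at least $a_{i-1}(w)e_i(w)$. Summing over $i$ and using (3),
$$\delta\ge\sum_w a_n(w)\sum_{i=1}^n e_i(w).$$
Let $B=\{w:a_n(w)<(1-\eta)p(w)\}$. Then $\eta\,p(B)\le2\delta$ by (3), and restricting the last sum to $w\notin B$ proves the claim. ∎

Theorem 2 requires a different tool. In [1] and [2], a transition matrix is split as a convex combination in which one part has low rank. We instead write each link as a random map and follow the merging of messages, in the manner of the grand couplings used for Markov chains [9].

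The map is the Poisson functional representation of Li and El Gamal [7]. Take a Poisson process $\{(U_l,\tau_l)\}$ on $\mathcal Y\times[0,\infty)$ with intensity $\mu\times{\rm Leb}$. Let $f(x)$ be the point $U_l$ that minimizes $\tau_l/\kappa(U_l|x)$. We use the following published result.

**Lemma 2** (Poisson matching lemma, Li and Anantharam [6, Definition 1 and Lemma 1]). *For each $x$, $f(x)$ has law $K(\cdot|x)$. For all $x,x'$ and $K(\cdot|x)$-almost every $y$,*
$$\Pr\big[f(x')=f(x)\,\big|\,f(x)=y\big]\ge\frac{\kappa(y|x')}{\kappa(y|x)+\kappa(y|x')}.$$

The next lemma shows that decoding errors force inputs to merge. For finite alphabets, Makur and Singh [8, Theorem 4] construct a coupling that avoids its factor $1/2$ when the second-largest likelihoods sum to at most one. We need a bound without that restriction.

**Lemma 3.** *For any inputs $x_1,\dots,x_k$, not necessarily distinct,*
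$$\mathbb E\big|\{f(x_1),\dots,f(x_k)\}\big|\le k-\tfrac12\,k\,\epsilon(k).$$

*Proof.* Let $m(y)$ be the least index maximizing $\kappa(y|x_m)$. Call $l$ *redundant* if the index $m=m(f(x_l))$ satisfies $m\ne l$ and $f(x_m)=f(x_l)$. In that case $m(f(x_m))=m$, so $m$ is not redundant. Deleting all redundant indices therefore leaves the set of values unchanged.

If $f(x_l)=y$ and $m(y)=m\ne l$, then $\kappa(y|x_m)\ge\kappa(y|x_l)$. Applying Lemma 2 for each such $m$ gives
$$\Pr[l\text{ is redundant}]\ge\tfrac12K\big(\{y:m(y)\ne l\}\,\big|\,x_l\big).$$
The probabilities on the right are the codeword error probabilities of a code of size $k$. Their sum is at least $k\epsilon(k)$. ∎

We next pass from the number of values to their entropy.

**Lemma 4.** *Let $V$ be a random index in $\{1,\dots,k\}$, independent of $f$. For any inputs $x_1,\dots,x_k$ and any integer $j\ge1$,*
$$H\big(f(x_V)\,\big|\,f\big)\le H(V)-\tfrac12\,\epsilon(j+1)\big(H(V)-\log j\big).$$

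*Proof.* Let $q_l=\Pr[V=l]$, which we may assume positive. Let $\xi_l$ be exponential variables with rates $q_l$, independent of each other and of $f$. Put $T_t=\{l:\xi_l\le t\}$.

Integration by parts and Frullani's integral give, for $0<u\le1$,
$$\int_0^\infty\frac{(1-e^{-tu})-u(1-e^{-t})}{t^2}\,dt=u\int_0^\infty\frac{e^{-tu}-e^{-t}}{t}\,dt=-u\log u .$$
For a fixed map $g$ on the indices, a value $z$ belongs to $g(T_t)$ with probability $1-e^{-t\Pr[g(V)=z]}$. Summing the identity over $z$ yields
$$H(g(V))=\int_0^\infty\Big(\mathbb E|g(T_t)|-(1-e^{-t})\Big)\frac{dt}{t^2}.$$
Subtracting this from the same formula for the identity map,
$$H(V)-H(g(V))=\int_0^\infty\mathbb E\big[|T_t|-|g(T_t)|\big]\frac{dt}{t^2}.$$

Take $g(l)=f(x_l)$ and average over $f$. The integrand is nonnegative, so we may apply Lemma 3 conditionally on $T_t$. With Remark 1, this gives
$$H(V)-H\big(f(x_V)\,|\,f\big)\ge\tfrac12\epsilon(j+1)\int_0^\infty\mathbb E\big[|T_t|\,\mathbf 1\{|T_t|>j\}\big]\frac{dt}{t^2}.$$
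Appendix A shows that the last integral is at least $H(V)-\log j$. ∎

*Proof of Theorem 2.* Realize link $i$ as $Y_i=f_i(X_{i-1})$. Here the Poisson maps $f_i$ are independent of each other, of $W$ and of the scheme. Let $F_0$ be the identity on $\mathscr M$, and let $F_i=f_i\circ\phi_{i-1}\circ F_{i-1}$. Then $Y_i=F_i(W)$, and $F_i$ is independent of $W$. Let $k_i=|F_i(\mathscr M)|$, and let $h_i$ be the entropy of the image of $p$ under $F_i$.

Condition on the scheme and on $f_1,\dots,f_{i-1}$, and write $\mathbb E'$ for the conditional expectation. The $k_{i-1}$ values of $F_{i-1}$ are sent by $\phi_{i-1}$ to a fixed list of inputs of link $i$. Lemma 4 gives
$$\mathbb E'[h_i]-\log j\le\big(1-\tfrac12\epsilon_i(j+1)\big)(h_{i-1}-\log j).$$
Taking expectations and iterating, $\mathbb E h_n-\log j\le\beta_j(H(W)-\log j)$. Part (a) follows because
$$\mathcal I(W;Y_n)\le\mathcal I(W;Y_n,F_n)=\mathcal I(W;Y_n|F_n)=\mathbb E h_n .$$

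For the other parts, suppose that $k=k_{i-1}>j$, and let $d=k-k_i\in[0,k]$. Then
$$(k_i-j)^+=(k-j)-\min(d,k-j)\le(k-j)(1-d/k).$$
Lemma 3 and Remark 1 give $\mathbb E'[d]/k\ge\frac12\epsilon_i(j+1)$. If instead $k_{i-1}\le j$, then $k_i\le j$. In both cases,
$$\mathbb E'(k_i-j)^+\le\big(1-\tfrac12\epsilon_i(j+1)\big)(k_{i-1}-j)^+ .$$
Hence $\mathbb E(k_n-j)^+\le\beta_j(M-j)$, and Markov's inequality proves (c). Once $F_n$ and $\phi_n$ are fixed, at most $k_n$ messages are decoded correctly. This proves (b). ∎

*Proof of Corollary 1.* If $\epsilon(k)<\delta/n$, then DF delivers $k$ messages with error below $\delta$ by the union bound.

For the upper bound, let $t=\frac2n\log\frac2{1-\delta}$ and $j=J(t)$, which we may assume finite. Then $\epsilon(j+1)\ge t$, so $\beta_j\le e^{-nt/2}=(1-\delta)/2$. If $M\ge j$ messages are delivered with error at most $\delta$, Theorem 2(b) gives $1-\delta\le j/M+(1-\delta)/2$. ∎

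*Proof of Theorem 3.* We first record two bounds on $C(n,N)$. The input ball has a $1/N$-net with at most $(1+2N\sqrt{NS})^N$ points. Let $W$ be the net point nearest to $X_0$. Comparing the law of $Y_1$ with $\mathcal N(W,I_N)$ gives
$$\mathcal I(X_0;Y_n|W)\le\mathcal I(X_0;Y_1|W)\le\tfrac12\mathbb E\|X_0-W\|^2\le\frac1{2N^2}.$$
We can regard $X_0$ as the output of a random encoder applied to $W$. Theorem 2(a) then gives, for every $j\ge 1$,
$$C(n,N)\le\log j+e^{-n\epsilon(j+1)/2}\,N\log\big(1+2N\sqrt{NS}\big)+\frac1{2N^2}.\tag{4}$$
(When $j$ exceeds the size of the net, use $H(W)\le\log j$.)

In the other direction, DF delivers $k$ equiprobable messages with an error probability $\delta\le2n\epsilon(k)$. By Fano's inequality, with $h_b$ the binary entropy function,
$$C(n,N)\ge(1-\delta)\log k-h_b(\delta).\tag{5}$$

(a) Put $k_*=e^{NR}N^{(1+\rho)/(2\rho)}$. Lemma 5 in Appendix B and a Taylor expansion of $E$ at $R$ give
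$$n\,\epsilon(k)\asymp(k/k_*)^{\rho}\qquad\text{whenever }|\log k-NR|\le\sqrt N .$$
Here $\rho$ is bounded away from zero. Since $\epsilon$ is nondecreasing, $J(t/n)\asymp k_*$ for every fixed $t>0$. Corollary 1 now gives the first assertion.

For the second, take $j=\lceil Nk_*\rceil$ in (4). Then $n\epsilon(j+1)\asymp N^\rho$, so $C(n,N)\le\log j+o(1)$. Next take $k=\lceil N^{-1/\rho}k_*\rceil$ in (5). Then $\delta=O(1/N)$, so $C(n,N)\ge\log k-O(1)$.

(b) Fix $k\ge2$ and let $d_k^2=2kNS/(k-1)$. Any $k$ inputs satisfy
$$\sum_{l<m}\|x_l-x_m\|^2\le k\sum_l\|x_l\|^2\le k^2NS,$$
so two of them are within distance $d_k$. The error probabilities of these two sum to at least $2Q(d_k/2)$. For $N\ge k-1$, the regular simplex has all distances equal to $d_k$. Hence
$$\tfrac2k\,Q(d_k/2)\le\epsilon(k)\le(k-1)\,Q(d_k/2),\qquad -\frac{\log\epsilon(k)}N\to\frac{kS}{4(k-1)}.$$

This limit exceeds $\alpha_0$ if $k<4\alpha_0/(4\alpha_0-S)$, and is below $\alpha_0$ if the reverse strict inequality holds. Let $j=\lfloor4\alpha_0/(4\alpha_0-S)\rfloor$. Then $n\epsilon(j)\to0$, while $n\epsilon(j+1)$ grows exponentially in $N$. Apply (4), and then (5) with $k=j$. ∎

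## V. Discussion

For Gaussian links, Polyanskiy and Wu [4] improved the bound of [1] to
$$\mathcal I(W;Y_n)\le\big(1-2Q(\sqrt{NS})\big)^nH(W).\tag{6}$$
Since $\epsilon(2)=Q(\sqrt{NS})$, the case $j=1$ of Theorem 2(a) is (6) with the weaker constant $1/2$ in place of $2$. The gain comes from $j>1$. The factor in (6) tends to one for every fixed $\alpha<S/2$, whereas Theorem 3 gives the following picture.

| $\alpha=(\log n)/N$ | Limit of the factor in (6) | $C(n,N)$ |
|---|---|---|
| $0<\alpha<E(R_c)$ | $1$ | $NR+O(\log N)$, where $E(R)=\alpha$ |
| $\frac{(j+1)S}{4j}<\alpha<\frac{jS}{4(j-1)}$, $j\ge2$ | $1$ | $\log j+o(1)$ |
| $\alpha>S/2$ | $0$ | $o(1)$ |

For $E(R_c)\le\alpha\le S/4$, Corollary 1 still reduces the problem to coding for one link, but we do not evaluate $\epsilon(k)$ there.

For discrete memoryless links, take $j$ to be the size of the largest zero-error code. Theorem 2(a) then recovers the limit found in [2]. Theorem 2(b) adds a strong converse. If $n\,\epsilon(\lceil e^{NR'}\rceil)\to\infty$ for some $R'<R$, then the error probability for $\lceil e^{NR}\rceil$ equiprobable messages tends to one under every scheme.

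Some loss in Theorem 1 is unavoidable. Let $W$ be uniform. Let link 1 send an element of $\mathscr M$ to a uniformly random pair containing it, and let link 2 send a pair to a uniformly random member. Plain forwarding has error probability $1/2$.

Now consider a DF scheme for this network. Let $\hat X$ be the link-1 codeword of $\hat W$, which is a function of $Y_2$. The success probability is half the average, over all pairs $\{a,b\}$, of $\Pr[\hat X\in\{a,b\}\mid Y_1=\{a,b\}]$. Put $r_a=\min(1,\frac12|\hat X^{-1}(a)|)$, whose average over $a$ is at most $1/2$.

Each of the relay's $M$ codewords leads to at most two values of $\hat X$. So for all but at most $M$ pairs, the conditional probability is at most
$$\max(r_a,r_b)\le1-(1-r_a)(1-r_b).$$
The right side has average at most $3/4+O(1/M)$. Every DF scheme therefore has error at least $5/8-O(1/M)$. The best universal factor lies between $5/4$ and $2$, and we have not determined it.

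The constant $1/2$ in Theorem 2(a) is also within a factor of two of the best possible. A link that erases an input from a countably infinite alphabet with probability $\gamma$ has $\epsilon(k)=\gamma(1-1/k)$. Relays that report erasures achieve $\mathcal I(W;Y_n)=(1-\gamma)^nH(W)$. Letting $H(W)$ and then $j$ grow rules out every constant larger than one.

## Appendix A. Proof of the Claim in Lemma 4

Let $\sigma_l$ be the $j$-th smallest of the variables $\xi_m$ with $m\ne l$, and let $\sigma_l=\infty$ if there are fewer than $j$ of them. Conditioning on such thresholds is a standard device in bottom-$k$ sampling [11]. The variable $\sigma_l$ is independent of $\xi_l$, and
$$|T_t|\,\mathbf 1\{|T_t|>j\}=\sum_l\mathbf 1\{\xi_l\le t\}\,\mathbf 1\{\sigma_l\le t\}.$$
The integral in Lemma 4 therefore equals
$$L=\sum_l\mathbb E\int_{\sigma_l}^\infty\frac{1-e^{-q_lt}}{t^2}\,dt=\sum_lq_l\,\mathbb E\int_{q_l\sigma_l}^\infty\frac{1-e^{-s}}{s^2}\,ds .$$

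Since $(1-e^{-s})(e^s-1)=2\cosh s-2\ge s^2$, for every $a>0$ we have
$$\int_a^\infty\frac{1-e^{-s}}{s^2}\,ds\ge\int_a^\infty\frac{ds}{e^s-1}=-\log(1-e^{-a}).$$

Put $u_l=\mathbb E[1-e^{-q_l\sigma_l}]=\Pr[\xi_l<\sigma_l]$. This is the probability that $\xi_l$ is among the $j$ smallest variables, so $\sum_lu_l\le j$. Two applications of Jensen's inequality give
$$L\ge-\sum_lq_l\log u_l=H(V)-\sum_lq_l\log\frac{u_l}{q_l}\ge H(V)-\log\sum_lu_l\ge H(V)-\log j .\qquad∎$$

## Appendix B. Asymptotics of the Error Probability of One Gaussian Link

The following estimate is due to Shannon [10]. We derive it from his non-asymptotic bounds because we need it uniformly in the rate.

**Lemma 5.** *As $N\to\infty$, uniformly for $r=(\log k)/N$ in a compact subset of $(R_c,C_S)$,*
$$\epsilon(k)\asymp N^{-(1+\rho(r))/2}\,e^{-NE(r)}.$$

*Proof.* Let $\omega(\theta)$ be the fraction of the sphere in $\mathbb R^N$ covered by a cap of half-angle $\theta$, and define $\theta_k$ by $\omega(\theta_k)=1/k$. Let $\Theta$ be the angle between an input of energy $NS$ and its output. Shannon's sphere-packing and random-coding bounds [10] state that the optimal error probability $\epsilon^\circ(k)$ of codes with energy exactly $NS$ satisfies
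$$\Pr[\Theta>\theta_k]\le\epsilon^\circ(k)\le\Pr[\Theta>\theta_k]+\mathbb E\Big[\frac{\omega(\Theta)}{\omega(\theta_k)}\mathbf 1\{\Theta\le\theta_k\}\Big].\tag{7}$$

For acute $\theta$ bounded away from $\pi/2$,
$$\omega(\theta)\asymp\sqrt N\int_0^\theta\sin^{N-2}v\,dv\asymp N^{-1/2}\sin^{N-1}\theta .$$
Consequently,
$$-\log\sin\theta_k=r-\frac{\log N}{2N}+O(1/N).\tag{8}$$

Write the norm of the output as $z\sqrt N$. Polar coordinates and Stirling's formula show that the density of $\Theta$ satisfies
$$p_\Theta(\theta)\asymp Ne^{N/2}\sin^{N-2}\theta\int_0^\infty z^{N-1}e^{-\frac N2(z^2-2z\sqrt S\cos\theta+S)}\,dz .$$
The function $\log z-\frac12(z^2-2z\sqrt S\cos\theta+S)$ has second derivative at most $-1$. Its maximizer is $G$, which stays in a compact subset of $(0,\infty)$ and satisfies $G^2=1+\sqrt S\,G\cos\theta$. Laplace's method, together with $e^{-\mathcal E(\theta)}\asymp\sin\theta$, gives
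$$p_\Theta(\theta)\asymp\sqrt N\,e^{-(N-2)\mathcal E(\theta)}\qquad\text{uniformly on }(0,\pi).$$

We have $\mathcal E'(\theta)=\sqrt S\,G\sin\theta-\cot\theta$. For acute $\theta$ this equals $\rho\cot\theta$, with $\rho$ evaluated at $-\log\sin\theta$. By Remark 2 and (8), $\mathcal E'$ is bounded below by a positive constant on $[\theta_k,\pi)$, and it is bounded above near $\theta_k$. Thus
$$\Pr[\Theta>\theta_k]\asymp N^{-1/2}e^{-N\mathcal E(\theta_k)}.$$

On $(0,\theta_k]$, the derivative of $\log\sin\theta-\mathcal E(\theta)$ is $(1-\rho)\cot\theta$, which is also bounded below by a positive constant. The last term of (7) is therefore at most a constant times
$$\sqrt N\int_0^{\theta_k}\Big(\frac{\sin\theta}{\sin\theta_k}\Big)^{N-2}e^{-(N-2)\mathcal E(\theta)}\,d\theta=O\big(N^{-1/2}e^{-N\mathcal E(\theta_k)}\big).$$
By (8), $N\mathcal E(\theta_k)=NE(r)+\frac12\rho(r)\log N+O(1)$. This proves the estimate for $\epsilon^\circ(k)$, and every step is locally uniform in $S$.

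Finally, $\epsilon(k)\le\epsilon^\circ(k)$. Conversely, appending one coordinate turns any code in the ball into a code of length $N+1$ with energy exactly $NS$, without increasing its optimal error probability. Replacing $(N,r,S)$ by $\big(N+1,\frac{Nr}{N+1},\frac{NS}{N+1}\big)$ changes the logarithm of the estimate by $O(1)$, because $E$ and $\rho$ are smooth in $(r,S)$. ∎
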